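# Negative Sampling Beyond Fisher Efficiency: Optimal Noise Contrastive Estimation for Conditional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Collins (2018) analyze binary and ranking variants of noise contrastive estimation (NCE) for conditional models. They conclude that both match the efficiency of maximum likelihood as the number $K$ of negative examples grows. We show that one can do much better under the self-normalization assumption they use for the binary variant. For every $K\ge1$ we find the optimal asymptotic covariance and give an estimator that attains it. The lower bound holds, on large label sets, for all algorithms that evaluate $K$ extra scores per example, however these are chosen. For generic self-normalized models with more inputs than parameters, the optimal squared error from $n$ examples has order $1/(nK)$, against $1/n$ for maximum likelihood and both earlier variants. A penalized ranking objective attains the optimal order in finite samples, with constants independent of the numbers of inputs and labels. We also correct the published efficiency theorem for the binary variant.

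## 1 Introduction

We are concerned with estimating $\theta\in\mathbb R^d$ in the model
$$p(y\mid x;\theta)=\frac{\exp s(x,y;\theta)}{Z(x;\theta)},\qquad Z(x;\theta)=\sum_{y\in\mathcal Y}\exp s(x,y;\theta),\tag{1}$$
when the sum over labels is too expensive to compute. NCE (Gutmann and Hyvärinen, 2012) instead compares each observed label with $K$ labels drawn from a noise distribution $p_N$.

The main theorem of Ma and Collins (2018), henceforth MC, has three parts. The ranking variant is consistent under (1). The binary variant is consistent if the model is *self-normalized*, meaning that $Z(x;\theta^*)$ is constant in $x$ at the true parameter. Finally, both asymptotic covariances tend to the inverse Fisher information $\mathcal I^{-1}$, with errors $O(K^{-1/2})$ and $O(K^{-1})$ respectively.

Self-normalization, however, carries information about $\theta^*$. Moving away from $\theta^*$ usually destroys it, and every negative example helps to detect this. The effect is governed by
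$$\Sigma=\operatorname{Var}_X\big[\nabla_\theta\log Z(X;\theta^*)\big].$$
Write $M=\max_{x,y}p(y\mid x;\theta^*)/p_N(y)$. Our results for self-normalized models are as follows.

- For every $K\ge1$, a corrected binary estimator has an explicit asymptotic covariance $V_K^*$ with
$$V_K^*\preceq\Big(\frac K{K+M}\,\mathcal I+\frac KM\,\Sigma\Big)^{-1}.\tag{2}$$
If $\Sigma$ is nonsingular, it improves on the maximum likelihood estimator (MLE) by a factor of order $K$.
- $V_K^*$ is the exact local minimax covariance, for each model and each $K$, when the labels are too numerous to list. The lower bound allows dependent and adaptively chosen negatives.
- A penalized ranking estimator has squared error $O(1/n)$ in the norm defined by $\mathcal I+K\Sigma$. The bound is non-asymptotic and does not depend on $|\mathcal X|$ or $|\mathcal Y|$.
- The binary variant is at least as efficient as the ranking variant for every $K$. Its covariance tends to $(\mathcal I+\Sigma)^{-1}\mathcal I(\mathcal I+\Sigma)^{-1}$, so the limit stated by MC is correct only when $\Sigma=0$.

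The first two results also hold without self-normalization, with $\Sigma$ replaced by $0$.

## 2 Basic Assumptions

As in MC, the sets $\mathcal X$ and $\mathcal Y$ are finite, and $p_X$ and $p_N$ are positive. The pairs $(x_i,y_{i0})$, $i\le n$, are i.i.d., with $x_i\sim p_X$ and conditional law $p(y\mid x)=p(y\mid x;\theta^*)$. The negatives $y_{i1},\dots,y_{iK}$ are independent draws from $p_N$. The score is twice continuously differentiable in $\theta$, and $\bar s=s-\log p_N$ is the *corrected score*.

We write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments under $y\sim p(\cdot\mid x)$, and $\mathbb E_N$ and $\operatorname{Var}_N$ for moments under $y\sim p_N$. Thus $\mathcal I=\mathbb E_X\operatorname{Var}_x[\nabla s]$. An omitted parameter is always the true one.

**Assumption 1 (Normalizer).** There is a known map $\phi:\mathcal X\to\mathbb R^e$, whose values span $\mathbb R^e$, such that $\log Z(x;\theta^*)=\gamma^*\cdot\phi(x)$ for some $\gamma^*$ and all $x$.

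The *self-normalized case* $\phi\equiv1$ is MC's Assumption 2.2. In the *free case*, $\phi(x)$ is the indicator vector of $x$ and nothing beyond (1) is assumed. This is their Assumption 2.1.

For $\beta=(\theta,\gamma)$ define
$$r_\beta(x,y)=e^{\bar s(x,y;\theta)-\gamma\cdot\phi(x)},\qquad g_\beta=\nabla_\beta\log r_\beta,\qquad h_\beta=\frac K{K+r_\beta}.$$
At the true parameter, $r=p(y\mid x)/p_N(y)$.

**Assumption 2 (Regularity).** The point $\beta^*$ is interior to a compact set $\Theta\times\Gamma$, no other point of this set has $r_\beta\equiv r_{\beta^*}$, and $\mathcal I$ is nonsingular.

**Assumption 3 (Imperfect noise).** For every $x$, $\chi_x^2:=\mathbb E_N(r-1)^2>0$.

For $\phi\equiv1$, Assumptions 1 and 2 are the hypotheses of MC's efficiency theorem for the binary variant. Assumption 3 only excludes inputs with $p(\cdot\mid x)=p_N$.

For general $\phi$, define $\Sigma$ by
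$$u^\top\Sigma u=\min_{z\in\mathbb R^e}\mathbb E_X\big(u\cdot\mathbb E_x\nabla s-z\cdot\phi(x)\big)^2.$$
This agrees with Section 1 in the self-normalized case and vanishes in the free case. Self-normalization restricts the values $s(x,y;\theta^*)$ but not the gradients there. When $|\mathcal X|>d$, the matrix $\Sigma$ is nonsingular for Lebesgue-almost every array of gradients.

## 3 Two Estimation Algorithms

The objectives studied by MC, with offset $\gamma\cdot\phi(x)$, are
$$L_B^n(\beta)=\frac1n\sum_{i=1}^n\Big[\log(1-h_{i0})+\sum_{k=1}^K\log h_{ik}\Big],\qquad L_R^n(\theta)=\frac1n\sum_{i=1}^n\log\frac{r_{i0}}{\sum_{k=0}^Kr_{ik}}.$$
Here a subscript $ik$ denotes evaluation at $(x_i,y_{ik})$ and the current $\beta$. Figure 1 modifies each objective, using the same negatives.

> **Shifted binary algorithm** ($K\ge1$).
>
> 1. Let $\tilde\beta$ maximize $L_B^n$. Evaluate $r,g,h$ at $\tilde\beta$ in the remaining steps.
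> 2. Among the examples with $x_i=x$, let $\hat m_x$ be the average of $h_{i0}g_{i0}$. Let $\hat\kappa_x$ be the average of $\big(\frac K{K+1}\big)^2\frac{(r_{ik}-1)^2}{K+r_{ik}}$ over their negatives. Put $\hat a_x=\hat m_x/\hat\kappa_x$.
> 3. Compute
> $$\psi_i=h_{i0}(g_{i0}+\hat a_{x_i})-\sum_{k=1}^K(1-h_{ik})(g_{ik}+\hat a_{x_i}),\qquad \hat J=\frac1n\sum_ih_{i0}(g_{i0}+\hat a_{x_i})g_{i0}^\top.$$
> 4. Return $(\hat\theta_S,\hat\gamma_S)=\tilde\beta+\hat J^{-1}\frac1n\sum_i\psi_i$. Return $\tilde\beta$ if a division is undefined.
>
> **Penalized ranking algorithm** ($K\ge2$, $\phi\equiv1$).
>
> Return a maximizer $(\hat\theta_P,\hat\gamma_P)$ of $L_R^n(\theta)-K\,U_n(\beta)$, where
> $$U_n(\beta)=\frac1{nK(K-1)}\sum_{i=1}^n\ \sum_{1\le j\ne k\le K}(r_{ij}-1)(r_{ik}-1).$$

*Figure 1: The two algorithms. The inner sum in $U_n$ is a squared sum minus a sum of squares, so it costs $O(K)$ operations.*

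**Theorem 3.1** (Informal; Section 4 has the precise statements). *For every $K\ge1$, the shifted binary algorithm is consistent, is at least as efficient as both algorithms of MC, and satisfies (2). On large label sets it is locally minimax among all algorithms that evaluate $K$ extra scores per example. For self-normalized models, the penalized ranking algorithm attains the same order of error in finite samples, with no parameters specific to an input.*

### 3.1 A Sketch of the Optimality Argument

For any function $f(x,y)$, the contrast
$$Tf=f(x,y_0)-\frac1K\sum_{k=1}^Kr(x,y_k)f(x,y_k)$$
has mean zero given $x$. The gradient of the binary objective is $T(hg)$. Replacing $g$ by $g+a_x$ therefore leaves the estimating equation unbiased, whatever the vectors $a_x$ are.

The added term is $a_x\,Th$. For large $K$, the statistic $Th$ is close to $1-K^{-1}\sum_kr(x,y_k)$, which measures the normalization error at $x$ with variance about $\chi_x^2/K$. Such a precise measurement deserves a weight of order $K$. The binary objective gives it a weight of order one.

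With the best shift, the contrast is exactly the likelihood score of a family in which $\beta$ moves together with the frequencies of the different kinds of label. An algorithm that cannot list the labels must estimate those frequencies by sampling. This gives the lower bound.

### 3.2 Related Methods in Previous Work

Mnih and Teh (2012) formulate the binary objective with one offset per input, which is our free case. Each input then defines a case-control study with its own intercept. Logistic regression is known to be efficient for such studies (Qin, 1998; Breslow, Robins and Wellner, 2000), so in the free case our covariance is the classical one. Our main contribution concerns restricted normalizers, where the binary objective is in general not optimal.

Contrasts of the form $Tf$ appear in Qin (1998) and Pihlaja, Gutmann and Hyvärinen (2010). Uehara, Matsuda and Komaki (2018) optimize over a class of such objectives for unconditional models. Side information on population shares is known to make the logistic fit inefficient in choice-based sampling (Cosslett, 1981; Imbens, 1992). Our shift is an optimal instrument in the sense of Chamberlain (1987).

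For the ranking variant, Singh, Tu and Sindhwani (2023) obtain the covariance $(1+1/K)\mathcal I^{-1}$ when the noise equals the true conditional law. Olmin et al. (2024) identify this variant with contrastive divergence. Goldstein and Zhang (2009) prove a limiting efficiency result, at the null, for the analogous nested case-control estimator. Like our lower bound, theirs treats the covariate distribution as unknown. None of these three analyses goes below $\mathcal I^{-1}$.

Penalties that encourage self-normalization are used by Devlin et al. (2014) and in MC's experiments, where the penalty is the squared logarithm of a sampled partition function. Our penalty replaces this by a U-statistic whose expectation vanishes at $\beta^*$.

## 4 Theory

Proofs are in the appendix. We write $[A]_\theta$ for the upper left $d\times d$ block of a matrix $A$, and put
$$m_x=\mathbb E_x[hg],\qquad W=\mathbb E[hgg^\top],\qquad \Omega=W-\frac{K+1}K\,\mathbb E_X[m_xm_x^\top].$$
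Let $V_K^R$ be the inverse covariance of the gradient of one term of $L_R^n$ at $\theta^*$. This is the asymptotic covariance of the ranking estimator (MC, Lemmas B.5 and B.7).

### 4.1 Classification and Ranking

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $K\ge1$, the binary estimator satisfies $\sqrt n(\tilde\theta-\theta^*)\Rightarrow\mathcal N(0,V_K^B)$ with $V_K^B=[W^{-1}\Omega W^{-1}]_\theta$. Moreover*
$$V_K^B\preceq V_K^R,\qquad \mathcal I^{-1}\preceq V_K^R,\qquad \lim_{K\to\infty}V_K^B=(\mathcal I+\Sigma)^{-1}\mathcal I(\mathcal I+\Sigma)^{-1}.$$

The sandwich formula agrees with MC's Lemmas B.13 and B.14. The limit differs from that in their Theorem 4.7 unless $\Sigma=0$. The discrepancy comes from their Lemma B.15, which differentiates the self-normalization identity in $\theta$, although that identity is assumed only at $\theta^*$.

### 4.2 Statistical Efficiency of the Shifted Algorithm

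Define
$$\kappa_x=\frac K{K+1}-\mathbb E_xh,\qquad J=W+\mathbb E_X\Big[\frac{m_xm_x^\top}{\kappa_x}\Big],\qquad V_K^*=[J^{-1}]_\theta.$$
Lemma A.1 shows that $\kappa_x>0$ under Assumption 3.

**Theorem 4.2.** *Under Assumptions 1–3, for every $K\ge1$,*
$$\sqrt n(\hat\theta_S-\theta^*)\Rightarrow\mathcal N(0,V_K^*),\qquad V_K^*\preceq V_K^B\preceq V_K^R.$$

Let the columns of $E$ be a basis of $\ker\Sigma$. Put $V_\infty=E(E^\top\mathcal IE)^{-1}E^\top$, with $V_\infty=0$ if $\Sigma$ is nonsingular. This is the constrained Cramér–Rao bound (Stoica and Ng, 1998) for the linearized normalization constraints.

**Theorem 4.3.** *Under Assumptions 1–3, inequality (2) holds for every $K\ge1$. There are also constants $c,C>0$, independent of $K$, such that*
$$V_K^*\succeq c(\mathcal I+K\Sigma)^{-1},\qquad V_\infty\preceq V_K^*\preceq V_\infty+\frac CK\,\mathrm{Id}.$$
*If $\Sigma$ is nonsingular, then with $\mu_x=\mathbb E_xg$,*
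$$\lim_{K\to\infty}K\,V_K^*=\Big[\big(\mathbb E_X[\mu_x\mu_x^\top/\chi_x^2]\big)^{-1}\Big]_\theta.$$

To compare the limits, choose coordinates in which $\mathcal I=\mathrm{Id}$ and $\Sigma$ is diagonal. In a direction with eigenvalue $\sigma>0$, the MLE has variance $1$. The binary variance tends to $(1+\sigma)^{-2}$, and the optimal variance tends to zero at the exact rate $1/K$.

### 4.3 Counterexample

Let $\mathcal X=\mathcal Y=\{-1,1\}$, with $p_X$ uniform and $p_N(1)=1/4$. Take
$$s(x,y;\theta)=\theta(x+y),\qquad\theta^*=0,\qquad\gamma^*=\log2,\qquad\Theta=\Gamma=[-1,1].$$
This self-normalized model meets every hypothesis of MC's Theorem 4.7. It has $\mathcal I=\Sigma=1$, $\mu_x=(x,-1)$ and $\chi_x^2=1/3$. The asymptotic variances are as follows.

| | MLE | Ranking | Binary | Shifted binary |
|---|---|---|---|---|
| $K=1$ | $1$ | $8/3$ | $1267/2209$ | $7/52$ |
| $K\to\infty$ | $1$ | $1$ | $1/4$ | $\sim1/(3K)$ |

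The binary variance therefore does not converge to that of the MLE. With a single negative, the shifted algorithm already beats the limits of both earlier algorithms.

### 4.4 A Lower Bound for All Algorithms

A *$K$-query algorithm* knows $\mathcal X,\mathcal Y,p_X,p_N,\phi$ and the parameter space. It receives the training pairs and their score functions $\theta\mapsto s(x,y;\theta)$. If input $x$ occurs $n_x$ times, it may request the score functions of $Kn_x$ further pairs $(x,y)$. Requests may be randomized and may depend on everything seen so far. Other computation is unrestricted.

If $\mathcal Y$ stays fixed as $n$ grows, such an algorithm eventually reads every score. We therefore enlarge the label set of the given model. Lemma A.3 provides distributions $\nu_t(\cdot\mid x)$, for $t\in\mathbb R^{d+e}$ near zero, with $\nu_0=p_N$ and
$$\sum_y\nu_t(y\mid x)\,r_{\beta^*+t}(x,y)=1.\tag{3}$$

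Let $\mathcal M(t,L)$ be the following family of models, each with $L$ labels, uniform noise and true parameter $\beta^*+t$.

- For each $x$ and each original label $y$, exactly $L_{xy}=\lfloor L\nu_t(y\mid x)\rfloor-1$ labels have *type* $y$. Their corrected score is $\bar s(x,y;\cdot)$.
- The remaining $O(1)$ *spare* labels at $x$ share a score that is constant in $\theta$. It is chosen so that Assumption 1 holds exactly at $\beta^*+t$.
- All arrangements of types among the labels are allowed, separately for each $x$.

**Theorem 4.4.** *Suppose Assumptions 1–3 hold and fix $K\ge1$. Let $\ell\ge0$ be a bounded, continuous, even function on $\mathbb R^d$ with convex sublevel sets. Every sequence of $K$-query algorithms satisfies*
$$\sup_F\ \liminf_{n\to\infty}\ \max_{t\in F}\ \max_{\mathcal M(t/\sqrt n,\,n^3)}\mathbb E\,\ell\big(\sqrt n(\hat\theta-\theta)\big)\ \ge\ \int\ell\,d\mathcal N(0,V_K^*).$$
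*Here $F$ ranges over finite subsets of $\mathbb R^{d+e}$, and $\theta$ is the true parameter of the model in the inner maximum. The shifted binary algorithm attains equality.*

### 4.5 Finite Samples and Large Input Sets

The shifts $\hat a_x$ need repeated inputs. The penalized ranking algorithm does not, and it tolerates small errors in self-normalization. In this subsection $\phi\equiv1$, and the following replaces Assumptions 1–3.

**Assumption 4.** The set $\Theta\ni\theta^*$ is compact and convex, with diameter at most $B$, and $\Gamma=[-B,B]$. The function $\bar s$ is three times continuously differentiable. It and its partial derivatives of order at most three are bounded by $B$. For all $\theta\in\Theta$,
$$\mathbb E_X\operatorname{Var}_N\big[s(x,y;\theta)-s(x,y;\theta^*)\big]\ge\|\theta-\theta^*\|^2/B.$$

**Theorem 4.5.** *For each $\eta\in(0,1)$ there are $c,C>0$, depending only on $B,d,\eta$, with the following property. Suppose Assumption 4 holds and $2\le K\le cn$. Suppose also that $\max_x|\log Z(x;\theta^*)-\gamma^*|\le\varepsilon\le1/K$ for some $\gamma^*\in\Gamma$. Then, with probability at least $1-\eta$,*
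$$(\hat\theta_P-\theta^*)^\top(\mathcal I+K\Sigma)(\hat\theta_P-\theta^*)\le C\Big(\frac1n+K\varepsilon^2\Big).$$

For $\varepsilon=0$ this order is optimal, by Theorems 4.3 and 4.4. For nonsingular $\Sigma$ it gives $\|\hat\theta_P-\theta^*\|=O((nK)^{-1/2}+\varepsilon)$.

**Remark 4.1.** These results do not contradict the efficiency of the MLE. That concerns estimators that work throughout a $1/\sqrt n$ neighborhood of $\theta^*$, including parameters that are not self-normalized. For the same reason, no uniform asymptotic gain over the MLE is possible if normalization is known only to an accuracy $\varepsilon\gg n^{-1/2}$.

## 5 Conclusions

In a self-normalized conditional model, negative examples are informative in every direction that disturbs the normalization. We have found the exact amount of information they provide, for each $K$, and an estimator that uses all of it. MC observed that the binary and regularized ranking objectives outperform maximum likelihood in language modeling. Our results suggest a mechanism for this, which we have not tested experimentally.

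## References

- N. Breslow, J. Robins and J. Wellner. 2000. On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli* 6.
- G. Chamberlain. 1987. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.
- S. Cosslett. 1981. Maximum likelihood estimator for choice-based samples. *Econometrica* 49.
- J. Devlin et al. 2014. Fast and robust neural network joint models for statistical machine translation. *ACL*.
- L. Goldstein and H. Zhang. 2009. Efficiency of the maximum partial likelihood estimator for nested case control sampling. *Bernoulli* 15.
- M. Gutmann and A. Hyvärinen. 2012. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.
- G. Imbens. 1992. An efficient method of moments estimator for discrete choice models with choice-based sampling. *Econometrica* 60.
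- Z. Ma and M. Collins. 2018. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. arXiv:1809.01812.
- A. Mnih and Y. W. Teh. 2012. A fast and simple algorithm for training neural probabilistic language models. *ICML*.
- A. Olmin, J. Lindqvist, L. Svensson and F. Lindsten. 2024. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688.
- M. Pihlaja, M. Gutmann and A. Hyvärinen. 2010. A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*.
- J. Qin. 1998. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.
- S. Singh, S. Tu and V. Sindhwani. 2023. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803.
- P. Stoica and B. C. Ng. 1998. On the Cramér–Rao bound under parametric constraints. *IEEE Signal Processing Letters* 5.
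- M. Uehara, T. Matsuda and F. Komaki. 2018. Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
- A. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.
- A. van der Vaart and J. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

## A Proofs

Two facts are used repeatedly. First, if $A$ is positive definite, then $[A^{-1}]_\theta$ is the inverse of the Schur complement $A^\circ$, defined by
$$u^\top A^\circ u=\min_z\,(u,z)^\top A(u,z).$$
Second, let $w=(u,z)$, $v=w\cdot g=u\cdot\nabla s-z\cdot\phi$ and $\bar v_x=\mathbb E_xv$. Then
$$\mathbb E_X\operatorname{Var}_xv=u^\top\mathcal Iu,\qquad\min_z\mathbb E_X\bar v_x^2=u^\top\Sigma u.\tag{4}$$
If $v\equiv0$, then $u=0$ because $\mathcal I\succ0$, and then $z=0$ because the values of $\phi$ span $\mathbb R^e$. Hence $W$ and $\mathbb E[gg^\top]$ are positive definite.

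### A.1 Proofs for the Binary and Shifted Algorithms

**Lemma A.1.** *For vector-valued $f,f'$ we have $\mathbb E[Tf\mid x]=0$ and*
$$\mathbb E[Tf\,(Tf')^\top\mid x]=\mathbb E_x[ff'^\top/h]-\tfrac{K+1}K\,\mathbb E_xf\;\mathbb E_xf'^\top.\tag{5}$$
*If $f_\beta$ is continuously differentiable and $T_\beta$ denotes $T$ with $r_\beta$ in place of $r$, then at $\beta^*$*
$$\mathbb E\,\nabla_\beta(T_\beta f_\beta)=-\mathbb E[fg^\top].\tag{6}$$
*Finally,*
$$\kappa_x=\Big(\frac K{K+1}\Big)^2\,\mathbb E_N\frac{(r-1)^2}{K+r}.\tag{7}$$

*Proof.* Since $\mathbb E_N[rf]=\mathbb E_xf$, the conditional mean is zero. By independence, the conditional covariance is
$$\mathbb E_x[ff'^\top]-\mathbb E_xf\,\mathbb E_xf'^\top+\tfrac1K\big(\mathbb E_x[rff'^\top]-\mathbb E_xf\,\mathbb E_xf'^\top\big).$$
This is (5), because $1/h=1+r/K$.

In (6), differentiating $f_\beta$ produces another contrast, which has mean zero. Differentiating $r_\beta$ produces the right side.

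For (7), use $\mathbb E_xh=K\,\mathbb E_N[r/(K+r)]$ and $\mathbb E_Nr=1$ in the identity
$$\frac r{K+r}=\frac1{K+1}+\frac{K(r-1)}{(K+1)^2}-\frac{K(r-1)^2}{(K+1)^2(K+r)}.\qquad\square$$

**Lemma A.2.** *Under Assumption 3, put $a_x=m_x/\kappa_x$, $f^*=h(g+a_x)$ and $b=(\mathbb E_xf^*-rf^*)/K$. Then for every $f$,*
$$\mathbb E[Tf\,(Tf^*)^\top]=\mathbb E[fg^\top].\tag{8}$$
*In particular $\operatorname{Var}(Tf^*)=\mathbb E[f^*g^\top]=J$. Moreover*
$$Tf^*=(g+b)(x,y_0)+\sum_{k=1}^Kb(x,y_k),\qquad\mathbb E_Nb=0,\qquad\mathbb E_x(g+b)=0.\tag{9}$$

*Proof.* We have $\mathbb E_xf^*=(\kappa_x+\mathbb E_xh)a_x=\frac K{K+1}a_x$. Therefore
$$f^*/h-\tfrac{K+1}K\,\mathbb E_xf^*=g.$$
Substituting this in (5) gives (8). Using $1/h=1+r/K$, the same identity reads $g+b=f^*-\mathbb E_xf^*$. Together with the definition of $b$, this gives (9). $\square$

#### Proof of Theorem 4.1

The expectation of $L_B^n$ is
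$$\sum_{x,y}p_X(x)p_N(y)\big[r\log(1-h_\beta)+K\log h_\beta\big].$$
Each term is maximal exactly when $h_\beta=h$, so $\beta^*$ is the unique maximizer. The sample space is finite and the parameter space is compact. Hence $L_B^n$ converges uniformly and $\tilde\beta\to\beta^*$ almost surely.

Since $rh/K=1-h$, the gradient of one term of $L_B^n$ is $T_\beta(h_\beta g_\beta)$. By Lemma A.1, at $\beta^*$ it has mean zero, covariance $\Omega$ and expected derivative $-W$. Expanding the first-order condition gives
$$\sqrt n(\tilde\beta-\beta^*)\Rightarrow\mathcal N(0,W^{-1}\Omega W^{-1}).$$

We next compare with ranking. Fix $u$, and let $\mathcal G$ be the $\sigma$-field generated by $x$ and the multiset $\{y_0,\dots,y_K\}$. By Bayes' rule, given $\mathcal G$, each member of the multiset is the positive example with probability proportional to its value of $r$. Thus, for any $z$, the derivative of one ranking term in direction $u$ is
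$$v(x,y_0)-\mathbb E[v(x,y_0)\mid\mathcal G].$$
The covariance $\mathcal I_R$ of the ranking gradient therefore satisfies
$$u^\top\mathcal I_Ru=\min_{G\ \mathcal G\text{-measurable}}\mathbb E\big(v(x,y_0)-G\big)^2.$$
All tuples have positive probability, so this vanishes only if $v$ is constant in $y$, which forces $u=0$. Hence $V_K^R=\mathcal I_R^{-1}$ exists. The choice $G=\bar v_x$ gives $\mathcal I_R\preceq\mathcal I$.

The choice $G=\sum_{k=0}^K((1-h)v)(x,y_k)$ gives $v(x,y_0)-G=T(hv)$. By (5), its second moment is at most $\mathbb E[hv^2]=w^\top Ww$. Minimizing over $z$ yields $\mathcal I_R\preceq W^\circ$. As $\Omega\preceq W$,
$$V_K^B\preceq[W^{-1}]_\theta=(W^\circ)^{-1}\preceq V_K^R.$$

Finally, $h\to1$ as $K\to\infty$. So $W\to\mathbb E[gg^\top]$, whose Schur complement is $\mathcal I+\Sigma$ by (4). Also $\Omega\to\mathbb E_X\operatorname{Var}_xg=\operatorname{diag}(\mathcal I,0)$. The limit of $V_K^B$ follows. $\square$

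#### Proof of Theorem 4.2

Consistency of $\tilde\beta$, the law of large numbers and (7) give $\hat a_x\to a_x$ and $\hat J\to J$ in probability.

Let $\Psi_n(\beta,a')$ be the sample mean of $T_\beta(h_\beta(g_\beta+a'_x))$, so that $\frac1n\sum_i\psi_i=\Psi_n(\tilde\beta,\hat a)$. The summand is continuously differentiable in $\beta$ and affine in $a'$. By (6) and $\tilde\beta-\beta^*=O_P(n^{-1/2})$,
$$\Psi_n(\tilde\beta,\hat a)=\Psi_n(\beta^*,\hat a)-J(\tilde\beta-\beta^*)+o_P(n^{-1/2}).$$
Since $Th$ has mean zero given $x$,
$$\Psi_n(\beta^*,\hat a)-\Psi_n(\beta^*,a)=\sum_x(\hat a_x-a_x)\,\frac1n\sum_{i:x_i=x}(Th)_i=o_P(n^{-1/2}).$$
Therefore
$$\sqrt n(\hat\beta_S-\beta^*)=J^{-1}\frac1{\sqrt n}\sum_i(Tf^*)_i+o_P(1)\ \Rightarrow\ \mathcal N(0,J^{-1}).\tag{10}$$
By (8), the covariance of $W^{-1}T(hg)-J^{-1}Tf^*$ is $W^{-1}\Omega W^{-1}-J^{-1}$. It is positive semidefinite, so $V_K^*\preceq V_K^B$. $\square$

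#### Proof of Theorem 4.3

*Inequality (2).* Put $b_w=w\cdot b$. By (9), $\mathbb E_xb_w=-\bar v_x$. Using (9) again and $p_N\ge p(\cdot\mid x)/M$,
$$w^\top Jw=\mathbb E_X\big[\operatorname{Var}_x(v+b_w)+K\,\mathbb E_Nb_w^2\big]\ge\mathbb E_X\Big[\operatorname{Var}_x(v+b_w)+\frac KM\operatorname{Var}_xb_w+\frac KM\bar v_x^2\Big].$$
In any Hilbert space, $\|v+b\|^2+\lambda\|b\|^2\ge\frac\lambda{1+\lambda}\|v\|^2$. Apply this with $\lambda=K/M$, minimize over $z$ and use (4). We get $J^\circ\succeq\frac K{K+M}\mathcal I+\frac KM\Sigma$, which is (2).

In coordinates where $\mathcal I=\mathrm{Id}$ and $\Sigma=\operatorname{diag}(\sigma_j)$, the right side of (2) is diagonal. Its entries equal $1+M/K$ when $\sigma_j=0$ and are at most $M/(K\sigma_j)$ otherwise. Thus $V_K^*\preceq V_\infty+(C/K)\mathrm{Id}$.

*Lower bounds.* By (7), $1/\kappa_x\le4(K+M)/\chi_x^2$. Since $0\le1-h\le M/K$,
$$|\mathbb E_x[hv]|\le|\bar v_x|+\frac MK(\operatorname{Var}_xv)^{1/2}.$$
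The definition of $J$ now gives $w^\top Jw\le C\,\mathbb E_X[\operatorname{Var}_xv+K\bar v_x^2]$. Hence $J^\circ\preceq C(\mathcal I+K\Sigma)$.

For $u\in\ker\Sigma$, choose $z$ with $\bar v_x\equiv0$. Then $w\cdot Tf^*$ has variance $w^\top Jw$, and its covariance with $v(x,y_0)$ is also $w^\top Jw$. The Cauchy–Schwarz inequality gives $w^\top Jw\le\mathbb Ev^2=u^\top\mathcal Iu$. So $E^\top J^\circ E\preceq E^\top\mathcal IE$, and
$$V_K^*=(J^\circ)^{-1}\succeq E(E^\top J^\circ E)^{-1}E^\top\succeq V_\infty.$$

*The limit.* As $K\to\infty$, $W$ stays bounded, $m_x\to\mu_x$, and $K\kappa_x\to\chi_x^2$ by (7). Thus $J/K\to\mathbb E_X[\mu_x\mu_x^\top/\chi_x^2]$. When $\Sigma\succ0$ this matrix is positive definite, by (4) and the spanning property of $\phi$. Inversion completes the proof. $\square$

### A.2 Proofs for the Lower Bound

**Lemma A.3.** *For $t$ near zero there are positive distributions $\nu_t(\cdot\mid x)$, twice continuously differentiable in $t$, that satisfy $\nu_0=p_N$ and (3), and for which the family*
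$$Q_t(x,y_0,\dots,y_K)=p_X(x)\,r_{\beta^*+t}(x,y_0)\prod_{k=0}^K\nu_t(y_k\mid x)$$
*has score $Tf^*$ and Fisher information $J$ at $t=0$.*

*Proof.* Set
$$\nu_t=p_N\big(1+t\cdot b+\xi_x(t)(r-1)\big),\qquad\xi_x(t)=\frac{1-\mathbb E_N[(1+t\cdot b)\,r_{\beta^*+t}]}{\mathbb E_N[(r-1)\,r_{\beta^*+t}]}.$$
At $t=0$ the denominator is $\chi_x^2>0$. The numerator vanishes there, and its gradient is $-\mathbb E_x(b+g)=0$ by (9). So $\xi_x(0)=0$ and $\nabla\xi_x(0)=0$.

It follows that $\nu_t$ is positive for small $t$ and that $\nabla_t\log\nu_t=b$ at zero. Its total mass is one because $\mathbb E_Nb=0$ and $\mathbb E_Nr=1$. The choice of $\xi_x$ gives (3). The score of $Q_t$ is the expression for $Tf^*$ in (9). $\square$

#### Proof of Theorem 4.4

*The models exist.* The numbers $L\nu_t(y\mid x)-L_{xy}$ lie in $[1,2)$, and their sum over $y$ is the number of spare labels. Use them as weights to average $r_{\beta^*+t}(x,y)$ over $y$. Choose the score of the spare labels so that their value of $r_{\beta^*+t}$ equals this average. By (3), the values of $r_{\beta^*+t}$ over all $L$ labels then sum to $L$. This is Assumption 1 for uniform noise.

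*Reduction to independent observations.* Bound the maximum over $\mathcal M(t,L)$ from below by the average over uniformly random arrangements, independent across inputs. The estimates that follow are uniform in $t$ near zero.

A positive example at $x$ has type $y$ with probability $\nu_t(y\mid x)r_{\beta^*+t}(x,y)+O(1/L)$. With probability $1-O(n^2/L)$, no positive label is spare and no training pair repeats. Condition on this event, the inputs and the types. By symmetry, the positive labels at each input are uniformly random distinct labels, and the remaining types are uniformly arranged among the other labels.

Consequently each new request, however chosen, returns a draw without replacement from the remaining types at that input. At most $n(K+1)$ entries are ever revealed. So the conditional law of each answer is within $O(n/L)$ of $\nu_t(\cdot\mid x)$ in total variation.

We can therefore simulate the algorithm from $n$ independent observations of $Q_t$, without knowing $t$. Give the positive examples random distinct labels. Answer each new request at $x$ with the next unused negative at $x$, of which there are $Kn_x$. Coupling the two experiments one step at a time shows that their outputs are within $O(n^2/L)$ in total variation. For $L=n^3$ and bounded $\ell$, their risks differ by $o(1)$.

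*The bound.* We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It applies to a family $Q_t$ that is differentiable in quadratic mean at zero with nonsingular information $J$, and to a target $\tau(t)$ with derivative $\dot\tau$ at zero. It states that every estimator sequence satisfies
$$\sup_F\liminf_n\max_{t\in F}\mathbb E_{t/\sqrt n}\,\ell\big(\sqrt n(\hat\tau-\tau(t/\sqrt n))\big)\ge\int\ell\,d\mathcal N(0,\dot\tau J^{-1}\dot\tau^\top).$$
Randomized estimators are covered by adjoining an independent uniform variable to each observation. Our family is smooth and positive on a finite set, so it is differentiable in quadratic mean. Taking $\tau(t)$ to be the $\theta$-part of $\beta^*+t$ proves the inequality.

*Equality.* The shifted algorithm uses only the inputs and the corrected scores of sampled labels. For every arrangement, the inputs and types that it sees are within $O(n/L)$ of $Q_t^{\otimes n}$ in total variation. By (10) and Lemma A.3, its influence function is $J^{-1}$ times the score. Le Cam's third lemma then gives
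$$\sqrt n\big(\hat\beta_S-\beta^*-t/\sqrt n\big)\Rightarrow\mathcal N(0,J^{-1})\quad\text{under }Q_{t/\sqrt n}^{\otimes n}.$$
Since $\ell$ is bounded and continuous, the risk converges to the lower bound for each $t$. $\square$

### A.3 Proofs for the Penalized Ranking Algorithm

Here $c$ and $C$ depend only on $B,d,\eta$. Put $L_R^\infty=\mathbb EL_R^n$.

**Lemma A.4.** *For $K\ge2$, $L_R^\infty(\theta^*)-L_R^\infty(\theta)\ge c\|\theta-\theta^*\|^2$.*

*Proof.* Put $u_k=s(x,y_k;\theta)-s(x,y_k;\theta^*)$. Let $q^t$ be the distribution on $\{0,\dots,K\}$ proportional to $\exp(\bar s(x,y_k;\theta^*)+tu_k)$. The Bayes argument in the proof of Theorem 4.1 uses only (1), and it shows that the left side equals
$$\mathbb E\,\mathrm{KL}(q^0\,\|\,q^1)=\mathbb E\int_0^1(1-t)\sum_{j<k}q_j^tq_k^t(u_j-u_k)^2\,dt.$$
Each $q_k^t$ is at least $e^{-2B}/(K+1)$. Keeping only pairs of negatives gives the lower bound
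$$\frac{e^{-4B}K(K-1)}{2(K+1)^2}\,\mathbb E_X\operatorname{Var}_N(u_1).$$
Now apply Assumption 4. $\square$

Put $\Delta_i(\beta)=\log Z(x_i;\theta)-\gamma$ and $D_i=e^{\Delta_i}-1$, so that $\mathbb E[r_{ik}-1\mid x_i]=D_i$ for $k\ge1$. Since $|\Delta_i|\le2B$, we have $c|\Delta_i|\le|D_i|\le C|\Delta_i|$. With $e_{ik}=r_{ik}-1-D_i$, the penalty decomposes as $U_n=\rho^2+2P+R$, where
$$\rho^2=\frac1n\sum_iD_i^2,\qquad P=\frac1{nK}\sum_{i,k}D_ie_{ik},\qquad R=\frac2{nK(K-1)}\sum_i\sum_{j<k}e_{ij}e_{ik}.$$
The indices $j,k$ run from $1$ to $K$.

**Lemma A.5.** *Let $G=L_R^n-L_R^\infty-KR$. With probability at least $1-\eta/2$, for all $\beta$,*
$$|G(\beta)-G(\beta^*)|\le\frac{C\|\beta-\beta^*\|}{\sqrt n},\qquad|P(\beta)|\le\frac{C\big(\rho(\beta)+\|\beta-\beta^*\|^2\big)}{\sqrt{nK}}.$$

*Proof.* Let $q=d+2$. We use two standard bounds.

1. Martingale differences satisfy $\|\sum_jX_j\|_q^2\le C\sum_j\|X_j\|_q^2$, by the Burkholder and Minkowski inequalities.
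2. Suppose a continuously differentiable random function on $\Theta\times\Gamma$ and its first partial derivatives have $L^q$ norm at most $A$ at every point. Then the supremum of its absolute value has $L^q$ norm at most $CA$. This follows by chaining, since $q>d+1$ (van der Vaart and Wellner, 1996, Theorem 2.2.4).

The first two derivatives of a ranking term are bounded uniformly in $K$. So those of $L_R^n-L_R^\infty$ have $L^q$ norm at most $C/\sqrt n$.

For $R$, condition on the inputs. Each derivative of order at most two of $\sum_i\sum_{j<k}e_{ij}e_{ik}$ is a sum of boundedly many expressions $\sum_{i,k}\alpha_{ik}\sum_{j<k}\alpha'_{ij}$. Here $\alpha_{ik}$ and $\alpha'_{ik}$ are bounded centered functions of $y_{ik}$. Applying bound 1 to the inner sum and then the outer sum gives the norm $CK\sqrt n$. Thus these derivatives of $KR$ have norm at most $C/\sqrt n$. Bound 2, applied to each coordinate of $\nabla G$, and Markov's inequality prove the first claim.

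For the second claim, write $w=\beta-\beta^*$ and use Taylor's formula with integral remainder:
$$D_i(\beta)=D_i(\beta^*)+w\cdot\nabla D_i(\beta^*)+w^\top H_i(\beta)w.$$
The matrices $H_i$ and their first derivatives are bounded. Given the inputs, the vector of affine parts lies in a fixed subspace of $\mathbb R^n$ of dimension at most $d+2$. Choose a basis of this subspace that is orthonormal for $\langle a,a'\rangle=\frac1n\sum_ia_ia_i'$. The coordinates of the affine part in this basis are at most $\rho(\beta)+C\|w\|^2$ in absolute value.

Hence $P$ is a linear combination of boundedly many processes $\frac1{nK}\sum_{i,k}c_i(\beta)e_{ik}(\beta)$, with coefficients bounded by $C(\rho+\|w\|^2)$. In each process, $(c_i)$ is either a basis vector or an entry of $(H_i)$. So $\frac1n\sum_i(c_i^2+\|\nabla c_i\|^2)\le C$. By bounds 1 and 2, the supremum of each process has $L^q$ norm at most $C/\sqrt{nK}$. Markov's inequality finishes the proof. $\square$

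#### Proof of Theorem 4.5

Work on the event of Lemma A.5. Write $w=\hat\beta_P-\beta^*=(u,z)$, $\delta=\|w\|$ and $\hat\rho=\rho(\hat\beta_P)$. Note that $\rho(\beta^*)\le C\varepsilon$.

The objective at $\hat\beta_P$ is at least its value at $\beta^*$. By Lemmas A.4 and A.5,
$$c\|u\|^2+K\hat\rho^2\le C\Big[K\varepsilon^2+\frac\delta{\sqrt n}+\sqrt{\frac Kn}\,(\hat\rho+\varepsilon+\delta^2)\Big].$$
For each $i$,
$$z=\log Z(x_i;\hat\theta_P)-\log Z(x_i;\theta^*)+\Delta_i(\beta^*)-\Delta_i(\hat\beta_P).$$
Averaging over $i$ gives $|z|\le C(\|u\|+\varepsilon+\hat\rho)$. So we may replace $\|u\|^2$ by $\delta^2$ on the left, at the cost of changing constants.

If $K/n$ is small enough, the term $\sqrt{K/n}\,\delta^2$ is absorbed by the left side. Young's inequality applied to the other terms gives
$$\delta^2+K\hat\rho^2\le C\big(n^{-1}+K\varepsilon^2\big).\tag{11}$$
In particular $K\delta^2\le C$, because $K\le cn$ and $\varepsilon\le1/K$.

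By (1), $\nabla\Delta_i(\beta^*)=\mu_{x_i}$, where $\mu_x=(\mathbb E_x\nabla s,-1)$. Put $S_n=\frac1n\sum_i\mu_{x_i}\mu_{x_i}^\top$ and $S=\mathbb ES_n$. A second-order expansion of $\Delta_i$, followed by (11), yields
$$K\,w^\top S_nw\le CK(\hat\rho^2+\varepsilon^2+\delta^4)\le C\big(n^{-1}+K\varepsilon^2\big).\tag{12}$$

It remains to replace $S_n$ by $S$. Let $A=S+\mathrm{Id}/K$. The vector $A^{-1/2}\mu_X$ has squared norm at most $CK$ and mean squared norm at most $d+1$. Therefore
$$\mathbb E\big\|A^{-1/2}(S_n-S)A^{-1/2}\big\|_F^2\le\frac1n\,\mathbb E\|A^{-1/2}\mu_X\|^4\le\frac{CK}n.$$
For small $K/n$, this norm is at most $1/2$ with probability at least $1-\eta/2$. On that event $S\preceq2S_n+\mathrm{Id}/K$.

Finally, $u^\top\Sigma u\le w^\top Sw$ by the definition of $\Sigma$, and $u^\top\mathcal Iu\le C\delta^2$. Combining these with (11) and (12) gives
$$u^\top(\mathcal I+K\Sigma)u\le C\big(n^{-1}+K\varepsilon^2\big).\qquad\square$$
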